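# A Short Proof of the Dar–Shtaif–Feder Capacity Bound for Blockwise Constant Phase Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** By applying Shannon's formula for parallel Gaussian channels twice to the same signal, we prove the capacity lower bound of Dar, Shtaif and Feder for a fiber link modeled by blockwise constant phase noise and independent additive white Gaussian noise. The proof needs no covariance matrix or determinant, and it holds for every distribution of the phase.

## 1. Introduction

Nonlinear interference between wavelength-division multiplexed channels limits the rates attainable in optical fiber. Essiambre et al. [1] estimated these rates by treating the interference as noise, and Mecozzi and Essiambre [2] found that much of it appears as phase noise. Dar, Shtaif and Feder [3] observed that this phase varies slowly. They modeled it as a Gaussian variable that stays constant over $N$ symbols, and bounded the capacity from below by the capacity without phase noise minus two penalties, one for the cosine of the phase and one for its sine. That bound is our subject. The gains in rate and reach reported in [3] also rely on simulations, which we do not revisit.

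Bounds of this kind are usually derived from the determinant of the output covariance matrix given the input. In [3] this is a real $2N\times2N$ matrix, whose determinant is stated with the calculation omitted. Koch and Lapidoth [4], working with fading channels, first separate a coherent term from a penalty by the chain rule, and then bound the penalty by a complex determinant. Orellana et al. [5] have recently used the covariance method for Doppler channels. The chain-rule separation is standard, and we borrow it. For blockwise constant phase it appears in the work of Peleg and Shamai [6] on phase-shift keying.

We show below that the bound of [3], with its exact constants and for all block lengths and powers, can be read off without forming a matrix. The phase-rotated signal is white Gaussian when the data are unknown, and it occupies only two real dimensions when the data are known. Shannon's formula applies in both situations, and the bound is the difference of the two results.

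## 2. Channel capacity with blockwise constant phase noise

In the model of [3], a block $x\in\mathbb C^N$ is received as

$$y=e^{i\theta}x+n. \tag{1}$$

The entries of $n$ are independent circularly symmetric complex Gaussians of variance $\sigma_{\rm eff}^2>0$, which accounts for amplifier noise and residual nonlinear noise. The variables $x$, $\theta$ and $n$ are independent, and $(\theta,n)$ is drawn afresh in each block. At a given power $P>0$, both $\sigma_{\rm eff}^2$ and the distribution of $\theta$ are fixed parameters. We allow that distribution to be arbitrary, and write

$$\rho=P/\sigma_{\rm eff}^2,\qquad \sigma_c^2=\operatorname{Var}(\cos\theta),\qquad \sigma_s^2=\operatorname{Var}(\sin\theta).$$

The capacity is $C=\frac1N\sup I(x;y)$, taken over inputs with $\mathbb E\|x\|^2=NP$.

Apart from the chain rule, our only tool is the formula for parallel Gaussian channels [7, Sec. 9.4]. Let $w\in\mathbb R^d$ be white Gaussian noise of variance $s>0$ per dimension. Let $u$ be independent of $w$, with finite second moment and with coordinates $u_1,\dots,u_d$ in any fixed orthonormal basis. Then

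$$I(u;u+w)\le\sum_{k=1}^d\frac12\log_2\Big(1+\frac{\operatorname{Var}(u_k)}{s}\Big), \tag{2}$$

with equality if the $u_k$ are independent Gaussians. Indeed, $w$ is white in every orthonormal basis, so the left side is $h(u+w)-h(w)\le\sum_k[h(u_k+w_k)-h(w_k)]$. A real variable of variance $v$ has entropy at most $\frac12\log_2(2\pi ev)$, which gives (2). Both steps are equalities for independent Gaussians.

We regard $\mathbb C^N$ as $\mathbb R^{2N}$ with inner product $\operatorname{Re}(a^\dagger b)$, so that $n$ is white with $s=\sigma_{\rm eff}^2/2$. Take the entries of $x$ to be independent circularly symmetric Gaussians of variance $P$. Then $\upsilon=2\|x\|^2/P$ is chi-square with $2N$ degrees of freedom. Put $u=e^{i\theta}x$. Since $y=u+n$ with $n$ independent of $(x,u)$, the chain rule gives

$$I(u;y)=I(x,u;y)=I(x;y)+I(u;y\mid x). \tag{3}$$

*Data unknown.* By circular symmetry, $u$ has the same distribution as $x$. Its $2N$ real coordinates are therefore independent Gaussians of variance $P/2$, and (2) holds with equality:

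$$I(u;y)=N\log_2(1+\rho). \tag{4}$$

*Data known.* Fix $x$, which is nonzero almost surely. We have $u=(\cos\theta)\,x+(\sin\theta)\,ix$, and $x$ is orthogonal to $ix$ because $\operatorname{Re}(i\|x\|^2)=0$. In an orthonormal basis beginning with $x/\|x\|$ and $ix/\|x\|$,

$$u=\big(\|x\|\cos\theta,\ \|x\|\sin\theta,\ 0,\dots,0\big). \tag{5}$$

Fixing $x$ does not change the distribution of $(\theta,n)$, and $\|x\|^2/s=\upsilon\rho$. Applying (2) to (5) and averaging over $x$ gives

$$I(u;y\mid x)\le\tfrac12\,\mathbb E\log_2(1+\upsilon\sigma_c^2\rho)+\tfrac12\,\mathbb E\log_2(1+\upsilon\sigma_s^2\rho). \tag{6}$$

We insert (4) and (6) in (3) and divide by $N$. For the channel (1), with any $N\ge1$, any $\rho>0$ and any phase distribution, this proves

$$\boxed{\;C\ \ge\ \log_2(1+\rho)-\frac1{2N}\,\mathbb E\log_2(1+\upsilon\sigma_c^2\rho)-\frac1{2N}\,\mathbb E\log_2(1+\upsilon\sigma_s^2\rho),\qquad \upsilon\sim\chi^2_{2N}.\;} \tag{7}$$

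In [3] the phase is a centered Gaussian of variance $\sigma_\theta^2$. Then $\mathbb E\sin\theta=0$ and $\mathbb E\cos k\theta=e^{-k^2\sigma_\theta^2/2}$, so the double-angle formulas give

$$\sigma_c^2=\tfrac12\big(1+e^{-2\sigma_\theta^2}\big)-e^{-\sigma_\theta^2}=\tfrac12\big(1-e^{-\sigma_\theta^2}\big)^2,\qquad \sigma_s^2=\tfrac12\big(1-e^{-2\sigma_\theta^2}\big).$$

With these values, (7) is exactly Eq. (8) of [3]. ∎

## 3. Comparison and discussion

The argument of [3] is already brief, so we specify what has been removed. Written in full, it invokes the maximum-entropy theorem for vectors with a given covariance, and then computes

$$Q=\tfrac12\sigma_{\rm eff}^2 I_{2N}+\sigma_c^2\,aa^T+\sigma_s^2\,bb^T+\operatorname{Cov}(\cos\theta,\sin\theta)\,(ab^T+ba^T),$$

where $a$ and $b$ are the real forms of $x$ and $ix$. One must next show that the cross term vanishes, evaluate $\det Q$, and combine the result with $h(y)$.

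Here those steps are replaced by (3) and (5), and Gaussian extremality is used only for a single real variable. The correlation of $\cos\theta$ and $\sin\theta$ never enters, because (2) permits dependent coordinates. This is why the phase may have any distribution. When the cross term does vanish, the basis in (5) diagonalizes $Q$, which explains why both arguments reach the same expression. This comparison refers to the arXiv text [3]; the full texts of the later papers [8, 9] were not consulted.

The complex covariance estimate of [4] does not recover the full bound. Applied to (1) with Gaussian inputs, it gives the penalty

$$\frac1N\,\mathbb E\log_2\Big(1+\upsilon\,\frac{\sigma_c^2+\sigma_s^2}{2}\,\rho\Big).$$

By strict concavity of the logarithm, this exceeds the total penalty in (7) whenever $\sigma_c^2\ne\sigma_s^2$. That includes every centered Gaussian phase with $\sigma_\theta^2>0$, since then $\sigma_s^2-\sigma_c^2=e^{-\sigma_\theta^2}(1-e^{-\sigma_\theta^2})>0$. The two real quadratures must be treated separately, as they are in (5).

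The proof also gives each term of (7) a meaning. By (3) and (4), the output carries exactly $N\log_2(1+\rho)$ bits per block, shared between the data and the phase. The two penalties bound the share of the phase by the capacities of two real Gaussian channels, one along $x$ and one along $ix$. For Gaussian inputs, (6) is the only inequality. It charges for a full plane, although $u$ lies on a circle once $x$ is known. This accounts for the observation in [3] that the bound loses two real degrees of freedom at high signal-to-noise ratio, whereas the capacity loses one.

## 4. Conclusions

For blockwise constant phase noise and independent additive white Gaussian noise, the bound of Dar, Shtaif and Feder follows from one use of the chain rule and two uses of Shannon's formula. The only geometric fact needed, besides circular symmetry, is that $x$ and $ix$ are orthogonal. The phase enters only through the variances of its cosine and sine, so the same proof covers every phase distribution.
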